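# Margin Selection Converges: A Direct Proof of the DynaMS Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic margin selection (DynaMS) trains a classifier only on samples whose current margin is below a threshold. Wang et al. (2023) state a convergence theorem for it in logistic regression with Gaussian data. We derive their bound from one operator norm estimate and one telescoping sum. The learning rate, thresholds and confidence level are unchanged, the constants do not depend on the dimension, and the last of their three error terms disappears. For signed margins the whole proof takes half a page. For absolute margins, badly misclassified samples can be discarded, and the original treatment of these samples has a gap. We close it with a separate, longer lemma. Two counterexamples show why two informal hypotheses must be made precise.

## 1 Introduction

Data selection saves computation by skipping samples that contribute little to training. DynaMS (Wang et al., 2023) skips samples far from the decision boundary. Its main theorem says that the loss on the *full* training set still approaches its optimum.

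The original proof bounds each sample norm, imports a convergence theorem of Killamsetty et al. (2021), and estimates two series, one of them through Gaussian tails. Two steps are not justified. First, the imported theorem prescribes a different learning rate from the stated one. Second, the empirical fraction of misclassified, discarded samples is replaced by a Gaussian probability computed for a fixed parameter, although the iterates depend on those same samples.

We bound the data matrix as a whole. A single inequality then controls the full gradient, the selected gradient and the gradient of the easy samples. Our contributions are as follows.

- We give a half-page argument (Appendix A) that needs no imported convergence theorem, no union bound over time and no series estimate. For signed margins it is the entire proof.
- For absolute margins we also prove the step missing from the original (Appendix B). With this step included, the proof is not shorter than the printed one, and it uses Gordon's comparison inequality. We know of no other complete proof for this rule.
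- We show that the statement fails if the initialization may depend on the data, or if "$\mu\gg\alpha$" only means that $\mu/\alpha$ is a large constant.

## 2 Methodology

### 2.1 Selection with Classification Margin

Let $x_1,\dots,x_N\sim\mathcal N(0,\Sigma)$ be independent in $\mathbb R^d$, and let $\lambda>0$ be the largest eigenvalue of $\Sigma$. The label $y_i\in\{0,1\}$ is a function of $w_o^\top x_i$, for a fixed $w_o$, and possibly of its own independent noise. This includes the oracle labels of Wang et al. Put $a_i=(2y_i-1)x_i$, let $A$ have rows $a_i^\top$, and define

$$\ell(z)=\log(1+e^{-z}),\qquad r(z)=-\ell'(z)=\frac1{1+e^z},\qquad \mathcal L(w)=\frac1N\sum_{i=1}^N\ell(a_i^\top w).$$

Norms are Euclidean for vectors and operator norms for matrices. Given a critical margin $\kappa_t$, we consider two selection rules:

$$\mathcal S_t=\{i:a_i^\top w_t<\kappa_t\}\ \ \text{(signed)},\qquad \mathcal S_t=\{i:|a_i^\top w_t|<\kappa_t\}\ \ \text{(absolute)}.$$

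The first follows the sign convention of the margin formula in Section 2.1 of Wang et al. The second is the rule analyzed in their Appendix B. As in that analysis, margins are not normalized.

### 2.2 Dynamic Selection

Training starts from a point $w_1$ chosen independently of the data and follows

$$w_{t+1}=w_t-\eta g_t,\qquad g_t=-\frac1N\sum_{i\in\mathcal S_t}r(a_i^\top w_t)\,a_i. \tag{1}$$

Let $w^*$ minimize $\mathcal L$ on the ball $\|w\|\le D$. Any global minimizer in this ball qualifies. We keep the original assumption that the parameters stay in the ball, and we make the condition $\mu\gg\alpha$ explicit.

**Convergence Analysis** The result holds for both rules.

**Theorem 1.** *Let $N/d<\alpha$, $\varepsilon>D\sqrt{\lambda/2}-1$, $\zeta>1$ and $\mu\ge\max\{10^4\alpha,8\alpha^2\}$. For any $T\ge1$, run (1) with*

$$\kappa_t=(1+\varepsilon)\log(\zeta T-t),\qquad \eta=\frac{DN}{E\sqrt T},\qquad E=\sqrt{d\lambda}\,\big(1+(2\mu)^{1/4}\big).$$

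*With probability at least $1-\alpha/\mu$, if $\|w_t\|\le D$ for all $t\le T$, then*

$$\min_{t\le T}\mathcal L(w_t)-\mathcal L(w^*)\le DE\left(\frac1{T^{1/4}}+\frac{c_{\varepsilon,\zeta}}{T^{3/4+\varepsilon}}\right), \tag{2}$$

*where $c_{\varepsilon,\zeta}$ depends only on $\varepsilon$ and $\zeta$.*

The proof is in Appendix A. The original bound has the further nonnegative term $DE\,c_{\varepsilon,\zeta,\lambda}T^{-\beta}$, with $\beta=\frac{(1+\varepsilon)^2}{2D^2\lambda}-\frac14$, so it follows from (2).

## 3 Related Work

**Selection and Optimization** The statement is due to Wang et al. (2023), as is the division of discarded samples into easy and misclassified ones. Killamsetty et al. (2021) analyze subset training through its gradient error. The telescoping sum is the classical one, as in Zinkevich (2003). Liu & Li (2023) observe that selection within a margin band corresponds to a nonconvex loss, which explains why the absolute rule is harder. Chen & Mazumdar (2026) study gradient descent on Gaussian logistic regression without selection.

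**Dependence on the Data** Appendix B adapts known techniques. Leave-one-out trajectories are used by Ma et al. (2020). Controlling two nonsmooth trajectories by monotonicity comes from Bassily et al. (2020). Obtaining logistic curvature from all large subsets of rows follows Sur et al. (2017), who also relate separability to the size of the positive orthant. Our use of Gordon's inequality for a general covariance is in the manner of Raskutti et al. (2010).

## 4 Ablation of the Hypotheses

Both examples take $\varepsilon=1$, $\zeta=2$ and oracle labels. Both violate the original three-term bound with probability tending to one, whatever its constants.

**The effect of initialization** Use the absolute rule with $N=D=\alpha=1$, $d=T\to\infty$, $\Sigma=I$ and $\mu$ fixed. Start from the data-dependent point $w_1=-a_1/\|a_1\|$. With probability tending to one, $\|a_1\|\ge\sqrt T/2>\kappa_1$, so nothing is ever selected. The loss gap stays at $\ell(-\|a_1\|)-\ell(\|a_1\|)=\|a_1\|$, while the bound is $O(T^{1/4})$. A proof for the absolute rule must therefore use a hypothesis on $w_1$. The original argument uses none beyond its norm.

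**The effect of $\mu$** Fix any $K>1$. Take $d=D=2$, $\Sigma=\operatorname{diag}(1,N^{-4})$, $w_o=e_2$, $w_1=e_1$, $\alpha=N\to\infty$ and $\mu=K\alpha$. For $\xi\sim\mathcal N(0,1)$, let $\phi(z)=\frac12\mathbb E[\xi\tanh(z\xi/2)]$. Choose $T\asymp N^{3/2}$ so that $\eta\to2/\phi(1)$.

The following hold with probability tending to one. No sample is discarded at any point of the ball, since $\max_i\|x_i\|=O(\sqrt{\log N})$. The second coordinate of $w_t$ stays $o(1)$. By the uniform law of large numbers, the update of the first coordinate is uniformly within $o(1)$ of $z\mapsto-m(z)$, where $m(z)=2\phi(z)/\phi(1)-z$.

The function $\phi$ is odd, increasing, and strictly concave on $[0,\infty)$. Hence $|m(z)-1|<|z-1|$ for positive $z\ne1$, and $-m$ maps the compact set $\{\frac12\le|z|\le\frac32\}$ into its interior. The first coordinate therefore stays in that set. The iterates remain in the ball, and

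$$\mathcal L(w_t)-\mathcal L(0)\ge\int_0^{1/2}\phi(z)\,dz-o(1)\quad\text{for all }t\le T.$$

The claimed bound is $O(N^{-1/8})$. So $\mu$ must grow faster than linearly in $\alpha$.

## 5 Conclusion

An operator norm bound and a telescoping sum give the DynaMS rate, without its third term, whenever badly misclassified samples are kept. If such samples may be discarded, the same rate holds from a data-independent start, after an additional argument about the dependence between iterates and data.

# Appendix

## A Proof for Theorem 1

We begin with the data matrix.

**Lemma 1.** *With probability at least $1-\alpha/(2\mu)$, $\|A\|\le E$.*

*Proof of Lemma 1.* A standard Gaussian $N\times d$ matrix has norm at most $\sqrt d+\sqrt N+s$, except with probability $e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Row signs do not change the norm, and the covariance multiplies it by at most $\sqrt\lambda$. Take $s=\frac12(2\mu)^{1/4}\sqrt d$. Since $\mu\ge8\alpha^2$, we have $s\ge\sqrt N$, so $\|A\|\le E$. Using $e^{-z}\le(4/e)^4z^{-4}$ and $1/d<\alpha$, the failure probability is at most $5000/(\mu^2d^4)\le5000(\alpha/\mu)^2\le\alpha/(2\mu)$. $\square$

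*Proof of Theorem 1.* On the event of Lemma 1, for all coefficients $\nu_i$,

$$\Big\|\frac1N\sum_i\nu_ia_i\Big\|\le\frac{E}{\sqrt N}\max_i|\nu_i|. \tag{3}$$

Write $\Delta_t=\mathcal L(w_t)-\mathcal L(w^*)$ and $\kappa=\kappa_T=\min_t\kappa_t$. Applied to the selected and full gradients, (3) gives

$$\|g_t\|\le E/\sqrt N,\qquad \Delta_t\le2DE/\sqrt N. \tag{4}$$

Define

$$\mathcal B_t=\{i\notin\mathcal S_t:a_i^\top w_t<\kappa_t\},\qquad R_t=\frac1N\sum_{i\in\mathcal B_t}|a_i^\top(w_t-w^*)|.$$

Every discarded sample outside $\mathcal B_t$ has $r(a_i^\top w_t)\le e^{-\kappa}$. Convexity and (3) give

$$\Delta_t\le\nabla\mathcal L(w_t)^\top(w_t-w^*)\le g_t^\top(w_t-w^*)+2DEe^{-\kappa}+R_t.$$

Next, sum the identity $2\eta g_t^\top(w_t-w^*)=\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|g_t\|^2$ over $t$. This yields

$$\frac1T\sum_{t=1}^T(\Delta_t-R_t)\le\frac{2D^2}{\eta T}+\frac{\eta E^2}{2N}+2DEe^{-\kappa}\le DE\Big(\frac5{2\sqrt T}+2e^{-\kappa}\Big). \tag{5}$$

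So if $T\ge625$ and $R_t\le\Delta_t/2$ for all $t$, then

$$\min_t\Delta_t\le DE\big(T^{-1/4}+T^{1/4}e^{-\kappa}\big). \tag{6}$$

Under the signed rule $R_t=0$, so (6) holds for $T\ge T_0=625$. Under the absolute rule, Lemma 3 below gives (6) for $T\ge T_0(\varepsilon,\zeta)$, at a further cost of $\alpha/(2\mu)$ in probability.

Finally, $e^{-\kappa}=((\zeta-1)T)^{-1-\varepsilon}$, and for $T<T_0$ we may use $\Delta_t\le2DE$. Thus (2) holds with $c_{\varepsilon,\zeta}=\max\{(\zeta-1)^{-1-\varepsilon},2T_0^{1+\varepsilon}\}$. $\square$

For the signed rule, (5) gives the faster rate $DE(\frac52T^{-1/2}+2e^{-\kappa})$. It holds for arbitrary labels and any start in the ball. It also holds if the norm assumption is enforced by projection, which cannot increase the distance to $w^*$.

## B Misclassified Samples under the Absolute Rule

We use a standard consequence of Gaussian comparison. For a nonempty compact set $U$ of unit vectors, let $\omega(U)=\mathbb E\max_{u\in U}\xi^\top u$, where $\xi$ is standard Gaussian.

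**Lemma 2.** *Let $G$ be a standard Gaussian $m\times n$ matrix, let $M$ be a fixed $m\times m$ matrix with $\|M\|\le1$, and let $U\subset\mathbb R^n$ be as above. For $s>0$, each of the following fails with probability at most $e^{-s^2/2}$:*

$$\|MG\|\le\|M\|_F+\sqrt n+s,\qquad \min_{u\in U}\|MGu\|\ge\|M\|_F-1-\omega(U)-s.$$

*Proof of Lemma 2.* For unit $u$, and $v$ in the image of the unit ball under $M^\top$, put $X_{u,v}=v^\top Gu$ and $Y_{u,v}=\xi^\top v+\xi'^\top u$, with $\xi,\xi'$ independent standard Gaussians. The increments of $X$ have variance $\|v-v'\|^2+(v^\top v')\|u-u'\|^2$. This is at most the corresponding variance for $Y$, with equality when $u=u'$.

For centered Gaussian processes so related, the Sudakov–Fernique inequality gives $\mathbb E\max X\le\mathbb E\max Y$, and Gordon (1985) gives $\mathbb E\min_u\max_vX\ge\mathbb E\min_u\max_vY$. The Gaussian Poincaré inequality gives $\|M\|_F-1\le\mathbb E\|M\xi\|\le\|M\|_F$. Both quantities in the lemma are 1-Lipschitz in $G$, so Gaussian concentration finishes the proof. $\square$

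**Lemma 3.** *Consider the absolute rule. There is $T_0(\varepsilon,\zeta)\ge625$ such that, for $T\ge T_0$, the following holds with probability at least $1-\alpha/(2\mu)$. If $\|A\|\le E$ and $\|w_t\|\le D$ for all $t\le T$, then either (6) holds or $R_t\le\Delta_t/2$ for all $t\le T$.*

When $\operatorname{tr}\Sigma$ is large compared with $N$, we show that no sample ever becomes badly misclassified. Otherwise, the loss has enough curvature to absorb such samples.

*Proof of Lemma 3.* Replace $x_i,w,D$ by $x_i/\sqrt\lambda,\sqrt\lambda w,\sqrt\lambda D$. This preserves the margins, the algorithm and $DE$, so we may assume $\lambda=1$ and $D<\sqrt2(1+\varepsilon)$. Condition on $w_1$. Implied constants, and the meaning of "large $T$", depend only on $\varepsilon$ and $\zeta$. Put

$$\tau=\operatorname{tr}\Sigma,\qquad h=\eta/N,\qquad s=\sqrt{2\log(20Td\mu)},\qquad \rho_t(z)=r(z)\mathbf 1\{z<\kappa_t\}.$$

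Since $1\le d\mu\le E^4$, we have $2\log T\le s^2\le2\log(20TE^4)$.

**Step 1: Reductions.** For each $i$, define three objects that are independent of $x_i$:

- the span $V_i$ of $\{a_j:j\ne i\}$;
- the least-norm minimizer $u^i_*$ of $\sum_{j\ne i}\ell(a_j^\top w)$ on the ball;
- the trajectory $u^i_1=w_1$, $\ u^i_{t+1}=u^i_t+h\sum_{j\ne i}\rho_t(a_j^\top u^i_t)a_j$.

Let $p_i$ be the projection of $a_i$ onto $V_i$. Apply the scalar Gaussian tail bound and Lemma 2 with $n=1$, conditionally on the other samples. Except with probability $N(2T+5)e^{-s^2/2}$, for all $i$ and all $u\in\{u^i_*,u^i_1,\dots,u^i_T\}$,

$$|a_i^\top u|\le s\|u\|,\qquad \|p_i\|\le\sqrt N+2s,\qquad \big|\|a_i\|-\sqrt\tau\big|\le2s. \tag{7}$$

Step 3 excludes three more events, each of probability at most $e^{-s^2/2}$. The total is at most $10NTe^{-s^2/2}<\alpha/(2\mu)$.

Two parameter ranges satisfy (6) already at $t=1$.

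- If $N\ge e^\kappa$, then (4) gives $\Delta_1\le2DEe^{-\kappa/2}$, and (6) follows by the AM–GM inequality.
- If $DE\ge T^{1/3}$, then $T\lesssim E^3$. So $s\lesssim\sqrt{\log E}$, while $ET^{-1/4}\gtrsim E^{1/4}$. For large $T$, (7) gives $\Delta_1\le\mathcal L(w_1)\le\log2+Ds\le DET^{-1/4}$.

We may thus assume $N<e^\kappa$ and $DE<T^{1/3}$. Then $(Ds)^2\le2D^2\log(20T^{7/3}D^{-4})\lesssim\log T$. Hence, for large $T$,

$$Ne^{-\kappa}\le1,\qquad hE^2\le1,\qquad Ds\le\kappa/50. \tag{8}$$

**Step 2: Large trace, $\sqrt\tau\ge2\sqrt N+6s$.** We prove $\mathcal B_t=\emptyset$ by induction on $t$. Suppose it holds at all earlier times, so that those updates use the weights $\rho_k$.

Fix $i$, and write $u_k=u^i_k$, $p=p_i$ and $q=a_i-p$. By (7), $\|a_i\|\ge2\|p\|$, so $\|q\|\ge\|p\|$. For $k\le t$,

$$w_k-u_k=v_k+b_kq,\qquad v_k\in V_i,\qquad b_k=h\sum_{l<k}\rho_l(a_i^\top w_l)\ge0.$$

Here $v_1=0$, and for $k<t$,

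$$v_{k+1}=v_k+h\sum_{j\ne i}\delta_ja_j+(b_{k+1}-b_k)p,\qquad \delta_j=\rho_k(a_j^\top u_k+a_j^\top v_k)-\rho_k(a_j^\top u_k).$$

Since $\rho_k$ is nonincreasing and $\|A\|\le E$,

$$\Big\|v_k+h\sum_{j\ne i}\delta_ja_j\Big\|^2-\|v_k\|^2\le\sum_{j\ne i}\big(h^2E^2\delta_j^2-2h|\delta_j|\,|a_j^\top v_k|\big).$$

As $r$ is $\frac14$-Lipschitz and $0\le r-\rho_k\le e^{-\kappa}$, we have $|\delta_j|\le\frac14|a_j^\top v_k|+e^{-\kappa}$. So a summand with $|\delta_j|>2e^{-\kappa}$ is negative, because $hE^2\le1$. The sum is therefore at most $4Nh^2E^2e^{-2\kappa}\le4D^2/(NT)$, and

$$\|v_{k+1}\|\le\sqrt{\|v_k\|^2+4D^2/(NT)}+(b_{k+1}-b_k)\|p\|.$$

Induction on $k$ gives $\|v_k\|\le b_k\|p\|+2D\sqrt{(k-1)/(NT)}$.

The vector $b_tq$ is the component of $w_t-w_1$ orthogonal to $V_i$, so $b_t\|q\|\le2D$. Hence $\|v_t\|\le4D$ and $\|u_t\|\le7D$. By (7) and (8),

$$a_i^\top w_t=a_i^\top u_t+p^\top v_t+b_t\|q\|^2\ge-7Ds+b_t\big(\|q\|^2-\|p\|^2\big)-\frac{2D\|p\|}{\sqrt N}\ge-13Ds>-\kappa.$$

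Thus $i\notin\mathcal B_t$. This completes the induction, and $R_t=0$ for all $t$.

**Step 3: Small trace, $\sqrt\tau<2\sqrt N+6s$.** If $\sqrt N<20s$, then (7) gives $|a_i^\top w_t|\le48Ds<\kappa$, and nothing is discarded. So assume $s\le\sqrt N/20$. In particular, $N$ is large and $\sqrt\tau\le2.3\sqrt N$.

Choose $\gamma>0$ so that $M=\Sigma^{1/2}(\Sigma+\gamma I)^{-1/2}$ has $\|M\|_F=0.8\sqrt N$. This is possible unless $\operatorname{rank}\Sigma\le0.64N$. In that case take $\gamma=0$, and let $M$ be the projection onto the range of $\Sigma$. In both cases,

$$\Sigma^{1/2}=M(\Sigma+\gamma I)^{1/2},\qquad \|M\|\le1,\qquad \|M\|_F\le0.8\sqrt N,\qquad \gamma\le\frac{\tau}{0.64N}<9.$$

Write $(x_1,\dots,x_N)=\Sigma^{1/2}G$ with $G$ standard Gaussian, and put $\|v\|_\gamma^2=v^\top\Sigma v+\gamma\|v\|^2$. Lemma 2 gives three estimates, each failing with probability at most $e^{-s^2/2}$.

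*(a) For all $v$, $\|Av\|\le2\sqrt N\|v\|_\gamma$.*

This follows from $\|MG\|\le1.85\sqrt N$.

*(b) For all $v$ and all row sets $J$ with $|J|\ge(1-10^{-4})N$, $\ \|A_Jv\|^2+N\gamma\|v\|^2\gtrsim N\|v\|_\gamma^2$.*

If $\|v\|_\gamma\ge1.1\|\Sigma^{1/2}v\|$, the second term suffices. Otherwise $\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$ lies in the set $U$ of unit vectors $Mz$ with $\|z\|\le1.1$, and $\omega(U)\le0.88\sqrt N$. Apply Lemma 2 to the rows $J$ of $G^\top$, with the identity in place of $M$ and deviation $0.1\sqrt N$. Except with probability $e^{-N/200}$,

$$\min_{u\in U}\|(G^\top)_Ju\|\ge\sqrt{|J|}-1-0.98\sqrt N\ge0.01\sqrt N,$$

so the first term suffices. There are at most $(10^4e)^{N/10^4}\le e^{N/400}$ sets $J$. The total failure probability is at most $e^{-N/400}\le e^{-s^2/2}$.

*(c) For all $\nu\in[0,\infty)^N$, $\ \|A^\top\nu\|\gtrsim\sqrt{\gamma N}\,\|\nu\|$.*

Assume $\gamma>0$. Let $S=\operatorname{diag}(2y_i-1)$, and let $Q$ project onto the orthogonal complement of $M\Sigma^{1/2}w_o$. Then $\|A^\top\nu\|\ge\sqrt\gamma\,\|QMGS\nu\|$. The Gaussian matrix $QMG$ is uncorrelated with every $w_o^\top x_i$, hence independent of $S$. So $QMGS$ has the law of $QMG$. The nonnegative unit vectors have width at most $\mathbb E\|\xi_+\|\le\sqrt{N/2}$, and $\|QM\|_F\ge0.8\sqrt N-1$. On these vectors, Lemma 2 gives $\|QMGS\nu\|\ge(0.8-0.71-0.05)\sqrt N-2\gtrsim\sqrt N$, which proves (c).

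Now fix $t$ and put $v=w_t-w^*$. By (a), $\|Aw_t\|^2+\|Aw^*\|^2\lesssim N$. Hence there is a set $J$ as in (b) on which $a_j^\top w_t$ and $a_j^\top w^*$ are both $O(1)$. On that bounded range, $\ell''\gtrsim1$ and $r\gtrsim1$. Taking $\nu_j=r(a_j^\top w^*)$ in (c) gives $\|\nabla\mathcal L(w^*)\|\gtrsim\sqrt\gamma\gtrsim\gamma$.

If this gradient is nonzero, optimality forces $w^*=-D\nabla\mathcal L(w^*)/\|\nabla\mathcal L(w^*)\|$. Then $\|w^*+v\|\le D$ gives $-2v^\top w^*\ge\|v\|^2$. So, whether or not the gradient vanishes,

$$\nabla\mathcal L(w^*)^\top v\ge\frac{\|\nabla\mathcal L(w^*)\|}{2D}\|v\|^2\gtrsim\gamma\|v\|^2.$$

Use Taylor's formula for the samples in $J$ and convexity for the others, followed by (b) and (a):

$$N\Delta_t\gtrsim\|A_Jv\|^2+N\gamma\|v\|^2\gtrsim N\|v\|_\gamma^2\gtrsim\|Av\|^2. \tag{9}$$

It remains to compare $R_t$ with $\|Av\|^2$. The point $w^*$ minimizes the full loss, while $u^i_*$ minimizes the loss without sample $i$. Subtracting the two optimality inequalities gives $\ell(a_i^\top w^*)\le\ell(a_i^\top u^i_*)$. By (7) and (8), $a_i^\top w^*\ge-Ds\ge-\kappa/2$.

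Every $i\in\mathcal B_t$ has $a_i^\top w_t\le-\kappa$, and therefore $|a_i^\top v|\ge\kappa/2$. By (9),

$$R_t\le\frac{2}{\kappa N}\|Av\|^2\lesssim\frac{\Delta_t}{\kappa}.$$

Since $\kappa\to\infty$ with $T$, we obtain $R_t\le\Delta_t/2$ for large $T$. $\square$
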